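# A Short Proof That Integral, TDI, and Box-TDI Covering Systems Are Hard to Recognize

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ding, Feng, and Zang proved that, for $0$–$1$ matrices $A$ having exactly two 1's per column, each of the following questions about the system $Ax\ge \mathbf 1,\ x\ge \mathbf 0$ is co-*NP*-complete:

(1) Is the polyhedron it defines integral?

(2) Is it totally dual integral (TDI)?

(3) Is it box-totally dual integral (box-TDI)?

We prove the hardness of all three by one short reduction from 3SAT. It uses no structure theorem, no variable gadgets, and no classification of odd cycles. As in the original proof, membership in co-*NP* is quoted from the literature.

**Key words:** covering system, integral polyhedron, total dual integrality, co-NP-completeness.

## 1 Introduction

A combinatorial min-max theorem can often be read as saying that a linear program and its dual both have integral optimal solutions. It is natural to ask whether this can be detected efficiently from the constraints. The answer is negative, unless *P* = *NP*, even for the fractional edge covers of a graph. The aim of this note is to give a short proof of that fact.

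Let $Ax\ge b,\ x\ge\mathbf 0$ be a rational system. We call it *totally dual integral* (TDI) if, for every integral $w$, the dual of
$$\min\{w^Tx \mid Ax\ge b,\ x\ge \mathbf 0\}$$
has an integral optimal solution whenever its optimum is finite. We call it *box-totally dual integral* (box-TDI) if adding the constraints $u\ge x\ge l$ always gives a TDI system, where $l$ and $u$ are rational and entries of $u$ may be $+\infty$. A polyhedron is *integral* if every nonempty face contains an integral point. Edmonds and Giles [5] showed that a TDI system with integral $b$ defines an integral polyhedron. So for integral $b$ we have
$$\text{box-TDI}\ \Longrightarrow\ \text{TDI}\ \Longrightarrow\ \text{integral polyhedron}. \tag{1.1}$$

Papadimitriou and Yannakakis [10] proved that integrality is co-*NP*-complete to recognize for general systems. The hardness of recognizing TDI systems was conjectured by Edmonds and Giles [6] and established by Ding, Feng, and Zang [4] in the following form.

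**Theorem 1.1** (Ding, Feng, and Zang). *Each of the following problems is co-NP-complete. Given a $0$–$1$ matrix $A$ with exactly two 1's per column, decide whether the system $Ax\ge\mathbf 1,\ x\ge\mathbf 0$*

*(1) defines an integral polyhedron;*

*(2) is TDI;*

*(3) is box-TDI.*

Related hardness results were later obtained by Pap [9] for conic TDI systems and by Chervet et al. [1] for box-TDI polyhedra.

The proof in [4] first gives a structure theorem for the so-called quasi-bipartite graphs. It then encodes a formula as a chain of variable gadgets and clause gadgets, and recovers a truth assignment by tracing an odd cycle along the chain. The closest work to ours is the set of notes [13], which shortens that proof by arguing directly on the gadget graph instead of on general graphs. The graph is retained there: it has a 4-cycle for each variable and a bundle of paths for each clause, linked through junction vertices.

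We also work on one graph, but we read the truth assignment from the support of an optimal dual solution. That support can be chosen free of contradictory literals, so the variable gadgets have nothing left to enforce. They are dropped, and so are the junction vertices. What remains is an odd ring of clauses. If the formula is unsatisfiable, the support misses a clause, which cuts the ring and leaves a bipartite graph. No odd cycle has to be traced.

The following ingredients are borrowed. The pairs of degree-two vertices, the transfer of dual weight onto them, and the half-integral point on an odd cycle come from [4]. So does the final appeal to total unimodularity, which is a standard technique [12, Theorem 5.35]. Consecutive layers of literals were used by Gabow, Maheshwari, and Osterweil [7] for paths avoiding forbidden pairs; we close the layers into a ring. No result of [4], [7], or [13] is assumed.

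In Section 2 we construct the system and show that each of the three properties is equivalent to unsatisfiability. In Section 3 we deduce Theorem 1.1.

## 2 Equivalence

Besides (1.1), this section uses two textbook facts [11, Chapter 19].

- **(A)** A $0$–$1$ matrix is totally unimodular if its rows can be split into two classes so that every column has at most one 1 in each class.
- **(B)** If $M$ is totally unimodular and $w$ is integral, then for every $c$ the program $\max\{c^T\xi\mid M\xi\le w,\ \xi\ge\mathbf 0\}$ has an integral optimal solution whenever its optimum is finite.

Let $\mathcal C=(C_1,\dots,C_m)$ be a list of clauses with three literals each, where $m\ge3$ is odd. We build a graph $G=(V,E)$ in two steps.

(a) For each $i$, take a *layer* $V_i$ of three vertices labelled by the literals of $C_i$. Join every vertex of $V_i$ to every vertex of $V_{i+1}$, where $V_{m+1}=V_1$. Put $L=V_1\cup\dots\cup V_m$.

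(b) Call $p,q\in L$ *opposite* if their labels are negations of each other. For each opposite pair $\{p,q\}$, add two new vertices $z_{pq}$ and $z'_{pq}$, and join both of them to $p$ and to $q$.

Let $A$ be the vertex-edge incidence matrix of $G$, and let $a_v\in\{0,1\}^E$ be the incidence vector of the edges at $v$. Put $P=\{x\mid Ax\ge\mathbf 1,\ x\ge\mathbf 0\}$. Each of the four edges added for an opposite pair $\{p,q\}$ has $p$ or $q$ as an end, so
$$a_{z_{pq}}+a_{z'_{pq}}\le a_p+a_q. \tag{2.1}$$

**Lemma 2.1.** *If $\mathcal C$ is satisfiable, then $P$ is not integral.*

**Proof.** Fix a satisfying assignment, and pick a vertex $v_i\in V_i$ with a true label for each $i$. Then $S=\{v_1,\dots,v_m\}$ is the vertex set of the odd cycle $D=v_1v_2\dots v_mv_1$.

Every vertex outside $S$ has a neighbor outside $S$. Indeed, a vertex of $V_i$ has two such neighbors in $V_{i+1}$, and the two neighbors of a vertex added in (b) cannot both have true labels. Hence $P$ contains the vector $x^*$ that is $1/2$ on the edges of $D$, is $1$ on the edges with no end in $S$, and is $0$ elsewhere.

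Let $w_e=1$ if $e$ has an end in $S$, and $w_e=0$ otherwise. Since $2w\ge\sum_{v\in S}a_v$, every $x\in P$ satisfies $w^Tx\ge m/2$, and $x^*$ attains equality. So $\{x\in P\mid w^Tx=m/2\}$ is a nonempty face of $P$. It contains no integral point, because $w$ is integral and $m$ is odd. ∎

**Theorem 2.2.** *For $\mathcal C$, $A$, and $P$ as above, the following are equivalent:*

*(i) $\mathcal C$ is unsatisfiable;*

*(ii) the system $Ax\ge\mathbf 1,\ x\ge\mathbf 0$ is box-TDI;*

*(iii) the system $Ax\ge\mathbf 1,\ x\ge\mathbf 0$ is TDI;*

*(iv) $P$ is integral.*

**Proof.** We have (ii)⇒(iii)⇒(iv) by (1.1), and (iv)⇒(i) by Lemma 2.1.

(i)⇒(ii). Fix bounds $l,u$ and an integral vector $w$. The dual of $\min\{w^Tx\mid x\in P,\ u\ge x\ge l\}$ is
$$\max\Big\{\mathbf 1^Ty+l^Ts-u^Tt\ \Big|\ \sum_{v\in V}y_va_v+s-t\le w,\ \ y,s,t\ge\mathbf 0\Big\}, \tag{2.2}$$
where $t_e$ is omitted if $u_e=+\infty$. Suppose its optimum is finite. Among the optimal solutions, choose $(y,s,t)$ with $\sum_{v\in L}y_v$ minimum. This is possible because we are minimizing a nonnegative linear function over a nonempty polyhedron. Let $U=\{v\in V\mid y_v>0\}$.

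(1) *$U$ contains no opposite pair.*

Suppose $p,q\in U$ are opposite. Subtract $\delta=\min\{y_p,y_q\}>0$ from $y$ at $p$ and $q$, and add $\delta$ at $z_{pq}$ and $z'_{pq}$. The new solution is feasible by (2.1) and has the same objective value. But $\sum_{v\in L}y_v$ has dropped by $2\delta$, contrary to our choice.

(2) *The subgraph of $G$ induced by $U$ is bipartite.*

By (1), some truth assignment makes all labels in $U\cap L$ true. By (i), this assignment falsifies a clause, so $U$ misses a layer. After a cyclic renumbering, that layer is $V_m$. Coloring $U\cap V_i$ by the parity of $i$, for $1\le i\le m-1$, is then a proper 2-coloring of $U\cap L$. By (1) again, each vertex of $U\setminus L$ has at most one neighbor in $U$, and any such neighbor lies in $L$. So the coloring extends to $U$.

By (2) and (A), the submatrix $A_U$ formed by the rows of $A$ indexed by $U$ is totally unimodular, and hence so is $[\,A_U^T\ \ I\ \ {-I}\,]$. Delete from (2.2) the variables $y_v$ with $v\notin U$. The optimum does not change, since these variables vanish in our optimal solution. The remaining constraint matrix is a submatrix of $[\,A_U^T\ \ I\ \ {-I}\,]$, so by (B) the smaller program has an integral optimal solution. Extended by zeros, it is an integral optimal solution of (2.2). ∎

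## 3 Complexity

**Proof of Theorem 1.1.** For systems with integral data, deciding whether the polyhedron is integral, whether the system is TDI, and whether it is box-TDI are all problems in co-*NP* [11, Chapter 22]; see also [2, 3].

For hardness, take an instance $\mathcal C$ of the *NP*-complete problem 3SAT [8]. By repeating a clause if necessary, we may assume that the number $m$ of clauses is odd and at least three. The graph $G$ of Section 2 has $O(m^2)$ vertices and edges, so its incidence matrix $A$ can be written down in polynomial time. This matrix has exactly two 1's per column. By Theorem 2.2, the map $\mathcal C\mapsto A$ reduces the complement of 3SAT to each of the three problems. ∎
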